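# Sharp Error Rates for Bayesian Learning with Random Arrivals at a Known or Gamma-Distributed Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Bayesian observational learning when agents arrive at random and only purchases are recorded. With binary signals, no arrival probability eliminates wrong cascades. Unbounded signals do eliminate them when the arrival rate is known. We determine how far this improvement goes, for symmetric signals whose log-likelihood ratio has a positive log-concave density. Let $\kappa(\delta)$ be the $\delta$-quantile of the private likelihood ratio when the item is bad. Suppose arrivals are Poisson, with a rate of mean one that is either known ($\alpha=\infty$) or Gamma distributed with shape $\alpha$. We prove that an agent arriving at time $t$ errs with probability of order $\kappa(N^{-1/2})$, where $N=\min(t,\alpha)$ is large. Learning therefore stalls at the accuracy reached by about $\alpha$ agents. For Gaussian signals we also find the leading constant. The known-rate law holds as well in discrete time, for every fixed arrival probability in $(0,1)$. It yields an integral test for the expected number of mistakes to be finite, whose critical tail exponent is half of that under full observation.**

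## I. Introduction

An on-line store typically shows its sales and keeps its visits to itself. A quiet product page may then mean that visitors are rejecting the item, or that few people have come by. Bayesian observational learning [2], [3] offers a way to measure what this ambiguity costs.

Le, Subramanian and Berry [1] study a model in which an agent arrives in each time slot with a known probability $a$, receives a binary signal of accuracy $p$, and leaves a record only if she buys. They show that a cascade eventually occurs, and that its probability of being wrong is not monotonic in $a$. Tuning $a$ can achieve only so much, since their public likelihood ratio stays within a factor $(p/(1-p))^2$ of one. The natural way to go further is to give agents unbounded signals, as in Smith and Sørensen [4]. Herrera and Hörner [5] prove that, with Poisson arrivals at a known rate and only purchases recorded, learning is complete exactly when signals are unbounded.

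This leaves two questions. How quickly does the error vanish? And how precisely must agents know the arrival rate, which is the quantity the store withholds? We answer both for symmetric log-concave signals. Let $\kappa(\delta)$ be the $\delta$-quantile of an agent's private likelihood ratio when the item is bad. If the Poisson rate has mean one and a Gamma prior with shape $\alpha$, then the error at time $t$ is

$$\varepsilon_t\asymp\kappa\big(\min(t,\alpha)^{-1/2}\big)$$

once $\min(t,\alpha)$ is large (Theorem 1). The upper and lower bounds match up to constants that depend only on the signal law. For Gaussian signals they match asymptotically.

When the rate is known, this gives the speed of learning, and we prove the same law in the slotted model of [1] for each fixed $a\in(0,1)$ (Theorem 2). When the rate is uncertain, it gives an error floor. The relative standard deviation of the prior is $\alpha^{-1/2}$, and the floor is the quantile $\kappa$ at that level, however many agents arrive. With Gaussian signals, reaching an error $\varepsilon$ requires $\alpha=\exp(\Theta(\ln^2(1/\varepsilon)))$.

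Several earlier results are related. When all actions are recorded, Hann-Caruthers, Martynov and Tamuz [6] determine the growth of the public log-likelihood ratio, and Rosenberg and Vieille [7] give an integral test for finitely many expected mistakes. Corollary 1 is the counterpart of that test for random arrivals. That noise in the record slows learning goes back to Vives [8]. Zhang et al. [9] bound the speed of learning when decisions are erased or flipped. Zhao [10] characterizes when learning occurs under a known garbling, including one that displays a single action. Poojary and Berry [11] analyze a related asymmetric record with binary signals.

Our floor is a form of *confounded learning*, which was discovered in [4] for populations with several preference types. Jackson, Malladi and McAdams [12] show that slight uncertainty about noise can prevent learning from relayed messages. Here preferences are identical, every purchase is recorded correctly, and we obtain the size of the loss. To our knowledge, neither the known-rate law nor the floor has been determined before.

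Section II gives the model and Section III its basic properties. Section IV states and proves the main results, and Section V concludes.

## II. Model

An item has value $V\in\{G,B\}$, each with probability $1/2$. As in [1], an agent buys when her posterior probability of $G$ exceeds $1/2$. Her action is *wrong* if she buys when $V=B$ or declines when $V=G$.

Private signals are independent given $V$. We identify a signal with its log-likelihood ratio $Z$, whose conditional densities satisfy $f_G(z)=e^zf_B(z)$. Throughout we make the following assumption.

**Assumption S.** The density $f_B$ is positive and log-concave on $\mathbb R$, and $f_G(z)=f_B(-z)$.

Write $F(\ell)=\mathbb P(Z\le-\ell\mid B)$, and define $\kappa$ by $\kappa(F(\ell))=e^{-\ell}$. There are two standard examples.

- *Gaussian signals:* $Z\sim\mathcal N(\pm\sigma^2/2,\sigma^2)$.
- *Power-law signals:* private beliefs have the Beta$(\gamma,\gamma)$ law, for some $\gamma>0$. Then $f_B(z)\propto e^{\gamma z}(1+e^z)^{-2\gamma-1}$ and $\kappa(\delta)\asymp\delta^{1/\gamma}$.

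Agents arrive according to a Poisson process of rate $A$. This is the continuous-time version of [1], corresponding to short slots and small $a$. The rate is drawn once, independently of $V$ and the signals, from the Gamma law with shape and rate both equal to $\alpha\ge1$. The normalization $\mathbb EA=1$ only fixes the unit of time. We write $\alpha=\infty$ for the known rate $A=1$.

An agent sees her signal, her own arrival time, and the times of all earlier purchases. The model is common knowledge. Let $\varepsilon_t$ be the probability that an agent arriving at time $t$ acts wrongly, so that $\int_0^t\varepsilon_r\,dr$ is the expected number of wrong actions by time $t$.

The letters $c,C$ denote positive constants that depend only on the signal law and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$.

## III. Model properties and Bayesian updates

### A. Agents' decision rule

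Suppose an agent's log-likelihood ratio of $G$ to $B$, before she sees her signal, is $\ell$. She buys if $\ell+Z>0$. In the two states this has probability

$$g(\ell)=\mathbb P(Z>-\ell\mid G),\qquad b(\ell)=\mathbb P(Z>-\ell\mid B).$$

Put $h(\ell)=\ln(g(\ell)/b(\ell))$. The monotonicity in part 1 below is a known consequence of log-concavity [13] and is the hazard ratio condition used in [5].

**Lemma 1.**

*1) The function $h$ is $C^1$ and decreases strictly from $\infty$ to $0$. The function $\ell+h(\ell)$ is positive and nondecreasing.*

*2) We have $h\asymp F$ on $[0,\infty)$.*

*3) There are $\rho>0$ and $C_0\ge 1$ such that $h(\ell+s)\le C_0e^{-\rho s}h(\ell)$ for all $\ell,s\ge0$.*

*Proof.* 1) The first claim follows from the continuity of the densities and from $e^{h(\ell)}=\mathbb E[e^Z\mid Z>-\ell,B]$. Also,

$$e^{\ell+h(\ell)}=\mathbb E[e^{Z+\ell}\mid Z+\ell>0,B]>1.$$

The survival function of a log-concave density is log-concave. Hence $\mathbb P(Z+\ell>s\mid Z+\ell>0,B)$ is nondecreasing in $\ell$ for every $s\ge0$, and so is this expectation.

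2) We have $g-b\le h\le(g-b)/b$. Moreover $g-b=F(\ell)-\mathbb P(Z\le-\ell\mid G)$ lies between $(1-e^{-\ell})F(\ell)$ and $F(\ell)$. This covers $\ell\ge1$, and compactness covers $[0,1]$.

3) Since $F$ is log-concave, $F(\ell+s)\le e^{-\rho s}F(\ell)$ for $\ell,s\ge0$, where $\rho=f_B(0)/F(0)$. Now apply part 2. ∎

Let $L=h^{-1}$. Part 3 gives

$$0\le L(\xi)-L(\xi')\le\rho^{-1}\ln(C_0\xi'/\xi),\qquad 0<\xi\le\xi'\le h(0).\tag{1}$$

Together with part 2, this shows that $e^{-L(\delta)}\asymp\kappa(\delta)$ for small $\delta$. For Gaussian signals, part 2 and the normal tail estimate give

$$L(\delta)=\sigma^2/2+\sigma\sqrt{2\ln(1/\delta)}+o(1)\qquad(\delta\to0),\tag{2}$$

and $-\ln\kappa(\delta)$ has the same expansion.

### B. The likelihood ratio as a Markov process

An agent's own arrival is evidence about $A$. Conditioning on it replaces $\mathbb P$ by the measure $d\mathbb Q=A\,d\mathbb P$, under which $A$ has shape $\alpha+1$ and rate $\alpha$. Let $\mathbb Q_V$ and $\mathbb E_V$ denote probability and expectation under $\mathbb Q$ given $V$.

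Let $\ell_t$ be the logarithm of $d\mathbb Q_G/d\mathbb Q_B$ on the purchase history up to time $t$. An agent arriving at $t$ uses the value $\ell_{t-}$. Let $K_t$ count the purchases so far, and for $\alpha<\infty$ define

$$U_G=\int_0^tg(\ell_r)\,dr,\qquad U_B=\int_0^tb(\ell_r)\,dr,\qquad n=\alpha+1+K_t,$$

$$x=\ln\frac{\alpha+U_G}{\alpha+U_B},\qquad \lambda_G=\frac{n\,g(\ell)}{\alpha+U_G},\qquad\lambda_B=\frac{n\,b(\ell)}{\alpha+U_B}.$$

For $\alpha=\infty$, put $x=0$, $1/n=0$, $\lambda_G=g$ and $\lambda_B=b$. In both cases set

$$u=h(\ell)-x=\ln(\lambda_G/\lambda_B).$$

**Lemma 2.** *Under $\mathbb Q_V$, purchases have intensity $\lambda_V$ given the history. At a purchase, $\ell$ jumps by $u$ and $x$ does not jump. Between purchases,*

$$\dot\ell=-(\lambda_G-\lambda_B),\qquad \dot x=(\lambda_G-\lambda_B)/n.\tag{3}$$

*Proof.* Given $A$ and $V=G$, purchases at times $t_i\le t$ have likelihood $e^{-AU_G}\prod_iAg(\ell_{t_i-})$, and similarly for $B$. For $\alpha<\infty$, the posterior of $A$ under $\mathbb Q_V$ is therefore Gamma with shape $n$ and rate $\alpha+U_V$. This gives the intensities. Integrating out $A$ gives

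$$\ell_t=\sum_{t_i\le t}h(\ell_{t_i-})-n_tx_t,$$

from which the jumps and (3) follow. For $\alpha=\infty$, the term $n_tx_t$ is replaced by $U_G-U_B$. ∎

Between purchases, $(U_G,U_B)$ solves an ordinary differential equation with a bounded, locally Lipschitz right side. The history thus determines the equilibrium beliefs uniquely.

We use three consequences. First, $M_t=e^{-\ell_t}$ is a $\mathbb Q_G$-martingale with $M_0=1$. Hence

$$\mathbb Q_G\big(\inf_t\ell_t\le-m\big)\le e^{-m}\qquad(m>0).\tag{4}$$

Second, let $\phi$ be convex and $C^1$. By Lemma 2, the process $\phi(M_t)-\int_0^t\lambda_GD_\phi\,dr$ is a local $\mathbb Q_G$-martingale, where

$$D_\phi=\phi(Me^{-u})-\phi(M)-\phi'(M)(Me^{-u}-M)\ge0.\tag{5}$$

Third, a change of measure gives

$$\varepsilon_t=\tfrac12\mathbb E_B\,b(\ell_t)+\tfrac12\mathbb E_G[1-g(\ell_t)]=\tfrac12\mathbb E_G\,\psi(\ell_t),\tag{6}$$

where $\psi(\ell)=\int\min(e^{-\ell}f_B,f_G)\,dz$. The function $\psi$ is nonincreasing and satisfies

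$$e^{-\ell}b(\ell)\le\psi(\ell)\le\min(1,e^{-\ell}).$$

It is concave in $e^{-\ell}$, so $\psi(\ell_t)$ is a bounded $\mathbb Q_G$-supermartingale. In particular, $\varepsilon_t$ is nonincreasing and has a limit $\varepsilon_\infty$.

### C. A ceiling on beliefs

The quantity $x$ is the logarithm of the ratio between the traffic estimate under $B$ and that under $G$. A bad item needs more visitors to explain the same sales. The next lemma shows that this discrepancy never shrinks, and that it caps the belief.

**Lemma 3.** *At all times, $u\ge0$ and $x$ is nondecreasing. If $\alpha<\infty$, then for all $t\ge r>0$,*

$$\ell_t\le L(x_r)<\infty.\tag{7}$$

*Proof.* Initially $u=h(0)>0$. Between purchases, (3) gives

$$\dot u=\lambda_B(e^u-1)\big(-h'(\ell)-1/n\big).$$

The right side is $u$ times a locally bounded function, so $u$ keeps its sign. At a purchase with $u\ge0$, Lemma 1 shows that the new value of $u$ is

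$$h(\ell+u)-x\ge h(\ell)-u-x=0.$$

Thus $u\ge0$ always, and $\dot x\ge0$ by (3). If $\alpha<\infty$, then $\dot x>0$ initially, so $h(\ell_t)\ge x_t\ge x_r>0$. ∎

**Proposition 1.** *Let $\alpha<\infty$ and $V=G$. Almost surely, $\ell_t$ converges to a finite limit, infinitely many agents buy, and infinitely many decline.*

*Proof.* The nonnegative martingale $M_t$ converges, and (7) keeps it away from zero. The probability that an arriving agent buys therefore tends to $g(\ell_\infty)\in(0,1)$. The conditional Borel–Cantelli lemma gives the last two claims. Finally, $\mathbb P$ and $\mathbb Q$ have the same null sets. ∎

In contrast with [1], a herd never forms on a good item. The remaining task is to locate the ceiling and to find how long the belief takes to reach it.

## IV. Analysis and Results

**Theorem 1.** *Under Assumption S there is an $N_0$, depending only on the signal law, with the following property. For all $\alpha,t\in[1,\infty]$ such that $N=\min(t,\alpha)\in[N_0,\infty)$,*

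$$\varepsilon_t\asymp\kappa(N^{-1/2}).$$

*For Gaussian signals, uniformly in $t$ and $\alpha$ as $N\to\infty$,*

$$\varepsilon_t=\big(\tfrac12+o(1)\big)\exp\big(-\sigma^2/2-\sigma\sqrt{\ln N}\big).\tag{8}$$

The intuition is as follows. When $F(\ell)=\delta$ is small, the two states predict purchase rates whose relative difference is about $\delta$. Detecting this difference takes about $\delta^{-2}$ arrivals. After about $\alpha$ arrivals, however, the prior no longer pins down $A$, and the traffic estimates absorb the difference.

In the proof we take $t<\infty$, since the case $t=\infty$ follows by passing to the limit. We write $\delta=N^{-1/2}$ and assume that $N$ is large.

### A. Lower bound on the error probability

**Lemma 4.** *For $0<\xi\le\min(1,h(0))$, $0<s\le1$ and $T>0$,*

$$\mathbb Q_G\Big(\sup_{r\le T}\ell_r\ge L(\xi)+\xi+s\Big)\le60\,\xi^2T/s^2.$$

*Proof.* Put $\bar\ell=L(\xi)+\xi$ and $\phi(M)=(1-e^{\bar\ell}M)_+^2$. Then $0\le\phi\le1$ and $\phi(M_0)=0$.

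If $\ell\le L(\xi)$, then $\ell+u\le\ell+h(\ell)\le\bar\ell$ by Lemma 1, so $D_\phi=0$. If $\ell>L(\xi)$, then $0\le u\le\xi$, and a purchase changes $e^{\bar\ell}M$ by at most $e^\xi\xi\le e\xi$. In that case $D_\phi\le e^2\xi^2$.

We have $\mathbb E_G\int_0^T\lambda_G\,dr=\mathbb E_GK_T\le T\,\mathbb E_GA\le2T$. So by (5) and localization, $\phi(M_r)$ is a submartingale with $\mathbb E_G\phi(M_T)\le2e^2\xi^2T$. On the event in question it reaches $(1-e^{-s})^2\ge s^2/4$. Doob's inequality completes the proof. ∎

*Proof of the lower bound in Theorem 1.* Fix $s,\theta\in(0,1]$ and $m>0$, and set

$$\ell^{(1)}=L(\theta\delta)+\theta\delta+s,\qquad \ell^{(2)}=L\big(\tfrac12b(-m)\,h(\ell^{(1)})\big)\ge\ell^{(1)}.$$

Let $\mathcal E$ be the event that $-m<\ell_r<\ell^{(1)}$ for all $r\le N$. By Lemma 4 and (4),

$$\mathbb Q_G(\mathcal E)\ge1-60\theta^2/s^2-e^{-m}.$$

We claim that $\ell_t\le\ell^{(2)}$ on $\mathcal E$. This is immediate if $t\le\alpha$. Otherwise $N=\alpha$, and at time $\alpha$ we have

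$$U_B\ge b(-m)\alpha,\qquad U_G\ge e^{h(\ell^{(1)})}U_B.$$

Concavity of the logarithm then gives

$$x_\alpha\ge\frac{U_B}{\alpha+U_B}\,h(\ell^{(1)})\ge\tfrac12b(-m)\,h(\ell^{(1)}),$$

and the claim follows from (7). By (6),

$$\varepsilon_t\ge\tfrac12\big(1-60\theta^2/s^2-e^{-m}\big)\,b(\ell^{(2)})\,e^{-\ell^{(2)}}.\tag{9}$$

Take $s=1$, $\theta=1/16$ and $m=2$. The bracket in (9) exceeds $1/2$, and two applications of (1) give $0\le\ell^{(2)}\le L(\delta)+C$. Hence $\varepsilon_t\ge c\,\kappa(\delta)$.

For Gaussian signals, (2) shows that $\ell^{(2)}=L(\delta)+s+o(1)$ for fixed $s,\theta,m$. Also $b(\ell^{(2)})\to1$. Take $\theta=s^2$ and $m=1/s$ in (9), let $N\to\infty$, and then let $s\to0$. This gives the lower bound in (8). ∎

### B. Upper bound on the error probability

Since $\psi(\ell_r)$ is a bounded supermartingale,

$$\varepsilon_t\le\tfrac12\mathbb E_G\psi(\ell_\tau)\quad\text{for every stopping time }\tau\le N.\tag{10}$$

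We construct $\tau$ by waiting for the belief to reach a target that is lowered in stages. The stages run on a clock that charges both for elapsed time and for the growth of $x$:

$$\Theta_r=\delta^2r+2x_r/\delta.$$

This clock is continuous and strictly increasing. While $\Theta_r\le1$, we have

$$r\le N\le\alpha,\qquad x_r\le\delta/2,\qquad\lambda_G\ge g(\ell_r)/2.\tag{11}$$

Put $w=\min(u,1)$. Since $1/n\le\delta^2$ and $\lambda_G-\lambda_B=\lambda_G(1-e^{-u})$, equation (3) gives

$$\dot\Theta\le\delta^2+2\delta\lambda_Gw.\tag{12}$$

Let $\xi_j=2^j\delta$, and let $J$ be the largest integer with $\xi_J\le h(0)$. Starting at time zero, run consecutive stages $j=0,\dots,J$. Stage $j$ lasts until $\Theta$ has increased by $\Delta_j=2^{-j/4}/7$. These increments sum to less than one, so (11) holds in every stage.

Define $R$ by $F(R)=\delta^{3/2}$. Let $\tau$ be the first time at which one of the following happens:

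- $\ell\le-R$;
- $\ell\ge L(\xi_j)$, where $j$ is the current stage;
- stage $J$ ends.

**Lemma 5.** *For $0\le j\le J$, the $\mathbb Q_G$-probability that $\tau$ does not occur before the end of stage $j$ is at most $2\exp(-c\,2^{j/4})$.*

*Proof.* Condition on the history at the start of stage $j$, and suppose that $\tau$ has not occurred by then. Write $\xi=\xi_j$ and

$$\Psi(\ell)=\exp\big(\tfrac\rho2(\ell-L(\xi)-\xi)\big).$$

This is a convex function of $M$. By Lemma 1, a purchase made while $\ell<L(\xi)$ leads to a value of at most $L(\xi)+\xi$. Hence $\Psi\le1$ during the stage, up to and including $\tau$. Formula (5) gives

$$\begin{aligned}D_\Psi&=\Psi(\ell+u)-\Psi(\ell)-\tfrac\rho2\Psi(\ell)(1-e^{-u})\\&\ge\Psi(\ell+u)\big[1-e^{-\rho u/2}(1+\rho u/2)\big]\\&\ge c\,\Psi(\ell+u)\,w^2.\end{aligned}$$

Before $\tau$ we have $h(\ell)\ge\xi\ge\delta\ge2x$, and so $h(\ell)/2\le u\le h(\ell)$. We distinguish two cases.

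*Case $0\le\ell<L(\xi)$.* Here $w\asymp h(\ell)\ge\delta$, and $\lambda_G\ge c$ by (11). Thus (12) gives $\dot\Theta\le C\delta\lambda_Gw$. By (1),

$$\Psi(\ell+u)\ge\Psi(\ell)\ge c\sqrt{\xi/h(\ell)}\ge c\,\xi/h(\ell).\tag{13}$$

It follows that $\lambda_GD_\Psi\ge c\,\xi\lambda_Gw\ge c(\xi/\delta)\dot\Theta$.

*Case $-R<\ell<0$.* Here $w\ge c$, and $\ell+u=\ell+h(\ell)-x\ge-\delta/2$. Using (1) as in (13), we get $\Psi(\ell+u)\ge c\Psi(0)\ge c\sqrt\xi$. By symmetry $g(-R)=F(R)$, so $\lambda_G\ge\delta^{3/2}/2$. Then (12) gives $\dot\Theta\le4\sqrt\delta\,\lambda_G$. It follows that $\lambda_GD_\Psi\ge c\sqrt{\xi/\delta}\,\dot\Theta$.

In both cases, therefore,

$$\lambda_GD_\Psi\ge2c_1\,2^{j/2}\,\dot\Theta\tag{14}$$

for some constant $c_1>0$. Let $\Theta'$ be the increase of the clock since the start of the stage. By (5) and (14), the process

$$(2-\Psi(\ell))\exp\big(c_12^{j/2}\Theta'\big),$$

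stopped at $\tau$ or at the end of the stage, is a nonnegative supermartingale. It starts at a value of at most $2$. If the stage is completed, it ends at a value of at least $\exp(c_12^{j/2}\Delta_j)=\exp(c_12^{j/4}/7)$. Markov's inequality proves the lemma. ∎

*Proof of the upper bound in Theorem 1.* For $j\le J$, let $\pi_j$ be the $\mathbb Q_G$-probability of stopping at the target of stage $j$, and put $v_j=e^{-L(\xi_j)}$. Let $\pi_{J+1}$ be the probability of stopping at the end of stage $J$, and put $v_{J+1}=1$. By (4) and (10),

$$2\varepsilon_t\le e^{-R}+\sum_{j=0}^{J+1}\pi_jv_j.\tag{15}$$

We have $\sum_j\pi_j\le1$. Lemma 5, applied to stage $j-1$, gives $\pi_j\le2\exp(-c\,2^{j/4})$ for $j\ge1$. By (1),

$$v_j\le(C_02^j)^{1/\rho}e^{-L(\delta)}.$$

For $j=J+1$, this uses $L(h(0))=0$ and $h(0)<2^{J+1}\delta$. The sum in (15) is therefore at most $Ce^{-L(\delta)}$. Since $e^{-R}=\kappa(\delta^{3/2})\le\kappa(\delta)$, we obtain $\varepsilon_t\le C\kappa(\delta)$.

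For Gaussian signals, (2) gives $e^{-R}=o(e^{-L(\delta)})$, and $v_je^{L(\delta)}\to1$ for each fixed $j$. The bounds above also show that $\sum_{j>k}\pi_jv_je^{L(\delta)}\to0$ as $k\to\infty$, uniformly in $N$. Hence $2\varepsilon_t\le(1+o(1))e^{-L(\delta)}$, which is the upper bound in (8). ∎

Theorem 1 also measures the value of publishing traffic data. Suppose the platform releases a count of $k$ visits from an earlier observation period with the same rate $A$. The posterior of $A$ is again Gamma, now with shape $\alpha+k$, and rescaling time does not affect $\varepsilon_\infty$. For large $\alpha+k$, the floor becomes of order $\kappa((\alpha+k)^{-1/2})$.

### C. Slotted arrivals

We now return to the timing of [1]. An agent is present in each slot independently with a known probability $a$, and an empty slot hides whether anyone came. Let $\varepsilon_N^{(a)}$ be the error probability of an agent who is present in slot $N+1$.

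**Theorem 2.** *Under Assumption S, for every fixed $a\in(0,1)$,*

$$\varepsilon_N^{(a)}\asymp\kappa(N^{-1/2})\qquad\text{as }N\to\infty,$$

*with constants that may depend on $a$. For Gaussian signals, $\varepsilon_N^{(a)}$ satisfies the asymptotic formula (8).*

*Proof.* Set $\mathbb Q=\mathbb P$, $x=0$, $u=h(\ell)$ and $\lambda_G=ag(\ell)$. In state $G$, a slot contains a purchase with probability $\lambda_G$, and then $M$ is multiplied by $e^{-u}$. An empty slot multiplies $M$ by

$$\frac{1-ab}{1-ag}\in\Big[1,\ 1+\frac{h(\ell)}{1-a}\Big].$$

Again $M$ is a martingale, so (4), (6) and (10) hold. For convex $\phi$, the expected one-step increment of $\phi(M)$ is

$$\lambda_GD_\phi+(1-\lambda_G)\widetilde D_\phi,$$

where $\widetilde D_\phi\ge0$ is the remainder (5) computed for an empty slot.

For the function $\phi$ in Lemma 4, we have $\widetilde D_\phi=0$ when $\ell\le L(\xi)$, and $\widetilde D_\phi\le e^2\xi^2/(1-a)^2$ otherwise. So Lemma 4 holds with $60$ replaced by a constant depending on $a$. The case $t\le\alpha$ of the lower bound then applies, with $\theta$ reduced accordingly.

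For the upper bound, take $\Theta_r=\delta^2r$ and give stage $j$ a length of $\lfloor\Delta_jN\rfloor$ slots. This is at least $\Delta_jN/2$ for large $N$, because $\Delta_JN\ge cN^{7/8}$. The two cases in Lemma 5 give $\lambda_GD_\Psi\ge2c_12^{j/2}\delta^2$, where $c_1$ now depends on $a$. Since $\widetilde D_\Psi\ge0$, during stage $j$ and before $\tau$ we have

$$\mathbb E_G[2-\Psi(\ell_{r+1})\mid\ell_0,\dots,\ell_r]\le(2-\Psi(\ell_r))\exp\big(-c_12^{j/2}\delta^2\big).$$

This is the supermartingale property used in Lemma 5. The rest of the upper bound is unchanged. ∎

### D. Expected number of wrong actions

**Corollary 1.** *Suppose Assumption S holds, and arrivals are either Poisson with a known rate or slotted with a known $a\in(0,1)$. Then the expected total number of wrong actions is finite if and only if*

$$\int_0^\infty\frac{e^{-\ell}}{F(\ell)^2}\,d\ell<\infty.\tag{16}$$

*Proof.* By Theorems 1 and 2 and the monotonicity of $\kappa$, the expectation is finite exactly when $\int_{N_0}^\infty\kappa(t^{-1/2})\,dt$ is finite. We have

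$$\kappa(t^{-1/2})=\int_{\mathbb R} e^{-\ell}\,\mathbf 1\{F(\ell)\le t^{-1/2}\}\,d\ell.$$

By Tonelli's theorem, the integral over $t$ equals $\int_{\mathbb R} e^{-\ell}\big(F(\ell)^{-2}-N_0\big)_+\,d\ell$. This is finite exactly when (16) holds. ∎

When $a=1$, the test of [7] has $F$ in place of $F^2$. For power-law signals, the expected number of mistakes is thus finite for $\gamma<1$ when $a=1$, but only for $\gamma<1/2$ when $a<1$. The discontinuity at $a=1$ found in [1] reappears here as a change of exponent. For $1/2\le\gamma<1$, an arbitrarily small chance that a slot has no agent makes the expected number of mistakes infinite.

## V. Conclusions and Future Work

We determined how much unbounded signals can improve learning when agents arrive at random and only purchases are recorded. For symmetric log-concave signals and a known arrival rate, the error after $N$ expected arrivals has order $\kappa(N^{-1/2})$. With Poisson arrivals and a Gamma prior of shape $\alpha$ on the rate, the same curve holds until $N$ is about $\alpha$ and then levels off.

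The result for an uncertain rate relies on continuous time and the Gamma prior, which together make the ceiling in Lemma 3 exact. We have not proved it for other priors, or for slotted arrivals with an unknown $a$. It would be interesting to know whether every smooth prior of relative width $\delta$ gives a floor of order $\kappa(\delta)$. A second question is how far reviews, which [1] proposes adding to the model, change the speed of learning.
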